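# Conformal Risk Minimization with Nearly Parametric Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training needs the gradient of a quantile of the conformity scores. Noorani, Romero, Dal Fabbro, Hassani and Pappas estimate it by averaging score gradients in a window around the quantile. Their main theorem bounds the variance of this average with the quantile treated as known, and gives no rate for the bias. The rates available for such local averages assume that the score distribution is smooth. We show that this assumption can be dropped at almost every parameter. Consider a classifier with a linear last layer whose features have intrinsic dimension at least $k\ge3$. We construct an estimator whose mean squared error, averaged over a Gaussian perturbation of that layer, is $O(n^{-1+1/(k-1)})$. It uses the empirical quantile and chooses its bandwidth without knowing $k$. A matching lower bound shows that the rate is minimax optimal for every integer $k\ge3$. For arbitrary smooth models with $d\ge4$ parameters, the joint density assumption of Noorani et al. already yields the rate $n^{-1+2/d+o(1)}$ almost everywhere. Their window estimator can be limited to $n^{-4/5}$ in every dimension.

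## 1 Introduction

Let $Z=(X,Y)$ be an input together with a label in $\{1,\dots,K\}$, and let $E_\theta(x,y)$ be a conformity score computed by a model with parameter $\theta$. Conformal prediction keeps the labels whose score is at least an estimate of $\tau(\theta)$, the $\alpha$-quantile of $E_\theta(Z)$. Conformal risk minimization (CRM) trains $\theta$ so that the resulting sets are small. The threshold moves with the parameter, so each training step requires an estimate of $\nabla\tau(\theta)$.

`ConfTr` [2] differentiates the sample quantile. Noorani et al. [1] showed that the variance of this derivative does not vanish, and proposed `VR-ConfTr`, which averages the gradients of all scores within distance $\varepsilon$ of the quantile. This replaces variance by a bias that depends on the regularity of $t\mapsto\mathbb E[\nabla_\theta E_\theta(Z)\mid E_\theta(Z)=t]$. That function is determined by the unknown data distribution, which leads to two questions:

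> *How accurately can the quantile gradient be estimated with no smoothness assumption on the data? Can the best accuracy be reached without tuning a bandwidth?*

At one prescribed parameter, no uniform guarantee is possible. However, a single data distribution cannot make the scores irregular at many parameters. We use this fact to answer both questions at typical parameters.

### 1.1 Contributions

All rates below are for the mean squared error (MSE), at parameters where the score density does not vanish at the quantile.

**The minimax rate.** For models with a linear last layer and features of dimension at least $k$, we prove a finite-sample bound of order $n^{-1+1/(k-1)}$ and a matching lower bound (Theorems 4.2 and 4.3). The upper bound covers all three scores listed in [1]: logits, probabilities and log-probabilities.

**Adaptation at no cost.** The bandwidth is computed from pairwise distances between features. Not knowing $k$ costs no logarithmic factor.

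**General smooth models.** With only the distributional assumption of [1], we obtain the rate $n^{-1+2/d+o(1)}$ at almost every parameter of a smooth model with $d$ parameters (Theorem 4.4).

**The full gradient.** Our bounds concern the true gradient and include the error of the empirical quantile. They extend to the gradient of the conformal risk (Corollary 4.5).

### 1.2 Related Works

The representation of $\nabla\tau$ as a conditional expectation appears in [4, 5] and was rederived in [1]. Hong's batching estimator [5] converges more slowly than $n^{-2/3}$ on the squared scale. The kernel estimator of Liu and Hong [6] reaches $n^{-4/5}$ under second-order smoothness. Higher-order kernels do better if more derivatives of the distribution are assumed [14]. Cao, Hu and Hu [8] use them in this way for optimizing conditional performance measures. Conditional Monte Carlo [7] avoids smoothing, but needs a known simulation model. Within conformal training, Shi et al. [3] prove a root-$n$ bound for the value of the objective, which does not control its gradient. Our rates are faster than $n^{-4/5}$ once $k>6$ or $d>10$, and require neither a known model nor any derivative of the data density.

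**Smoothness of projections.** Almost all linear projections of a measure of large dimension have smooth densities. The Fourier argument goes back to Kaufman [9] and was developed by Peres and Schlag [10]; see the survey [11]. Lemma A.2 is a weighted version of that argument. Lemma A.3 is a relative of the velocity averaging lemma of DiPerna and Lions [12]. Flat-top kernels, with a bandwidth obtained by thresholding an empirical characteristic function, are used by Politis [13]. Our rule instead thresholds a quantity averaged over the parameter. The lower bound follows Assouad's method [14]. To our knowledge, the resulting rates for quantile gradients, and their optimality, are new.

## 2 Problem Formulation

Fix $\alpha\in(0,1)$. For $\theta\in\mathbb R^p$, let $F_\theta$ be the distribution function of $E_\theta(Z)$. Put $\tau(\theta)=\inf\{t:F_\theta(t)\ge\alpha\}$ and $G_\theta=\nabla_\theta E_\theta$. Unmarked norms are Euclidean, samples are i.i.d., and $Z'=(X',Y')$ is an independent copy of $Z$. The following assumption is in force throughout.

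**Assumption 1.** The map $\theta\mapsto G_\theta(z)$ is continuous, uniformly in $z$, and $\|G_\theta(z)\|\le M_\theta$ for a known positive continuous function $M_\theta$.

For $0<c\le1$, call $\theta$ *$c$-regular* if $F_\theta$ is continuous and
$$|F_\theta(\tau(\theta)+t)-\alpha|\ge c|t|\qquad\text{for }|t|\le c .$$
Call it *regular* if this holds for some $c$. A score density that is continuous and positive at the quantile is sufficient.

Let $\rho_\theta$ be the density of $E_\theta(Z)$, and let $J_\theta$ be the density of the vector measure $\mathbb E[G_\theta(Z)1\{E_\theta(Z)\in\cdot\}]$. When both are continuous and $\theta$ is regular, set
$$\eta(\theta)=\frac{J_\theta(\tau(\theta))}{\rho_\theta(\tau(\theta))}=\mathbb E[G_\theta(Z)\mid E_\theta(Z)=\tau(\theta)].$$
In each of the two settings below, we prove that these continuous densities exist and that $\nabla\tau=\eta$ at almost every regular parameter.

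### 2.1 Two Classes of Models

**Assumption 2 (linear last layer).** We have $\theta=(v,W)$ with $W=(w_1,\dots,w_K)$, and
$$E_\theta(x,y)=\langle w_y,\phi_v(x)\rangle+a_\theta(x,y),\tag{1}$$
where $a_\theta(x,y)$ does not depend on $w_y$. At the value of $v$ under consideration, $M_\theta^2=M_0^2+M_1^2\|W\|^2$. For a given $\sigma>0$, there are $k\ge3$ and $\Lambda\ge1$ such that
$$\Gamma(\xi):=\mathbb E\Big[1\{Y=Y'\}\,e^{-\sigma^2\xi^2\|\phi_v(X)-\phi_v(X')\|^2/4}\Big]\le(\Lambda/\xi)^k\qquad(\xi>0).\tag{2}$$

Here $v$ collects the hidden layers and the biases. Gradients are taken with respect to all of $\theta$, including $v$.

The logits $f_y$ have the form (1). So do the log-odds $f_y-\log\sum_{l\ne y}e^{f_l}$. The softmax probability and its logarithm are smooth increasing functions of the log-odds. They therefore give the same prediction sets, and the same conformal risk after reparametrizing the threshold.

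Condition (2) is a lower bound on the dimension of the features. If some $k$-dimensional orthogonal projection of $\phi_v(X)$ has density at most $b^k$, a Gaussian integral gives (2) with $\Lambda=\max\{1,2\sqrt\pi\,b/\sigma\}$. More generally, (2) holds whenever $\mathbb P(\|\phi_v(X)-\phi_v(X')\|\le r)=O(r^k)$. The features may lie on a manifold or a fractal.

**Assumption 3 (smooth model).** The score is infinitely differentiable in $\theta$. The score and each of its derivatives are bounded on compact sets of parameters, uniformly in $z$. For some splitting $\theta=(v,w)$ with $w\in\mathbb R^d$, the vector $(E_\theta(Z),\nabla_wE_\theta(Z))$ has a bounded density for each $\theta$.

The density bound may depend on $\theta$. Noorani et al. assume that $(E_\theta(Z),G_\theta(Z))$ has a continuous density. For a smooth model this density has compact support, so their assumption gives ours with $d=p$.

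## 3 Analysis of `VR-ConfTr`

Let $\hat\eta_\varepsilon$ be the average of $G_\theta(Z_i)$ over those of $n$ samples that satisfy $|E_\theta(Z_i)-\tau(\theta)|\le\varepsilon$, with value zero if there are none. Let $p_\varepsilon$ be the probability of this window, and let $\eta_\varepsilon,\Sigma_\varepsilon$ be the conditional mean and covariance of $G_\theta$ in it. Theorem 4.1 of [1], whose proof uses the true quantile, states that
$$\mathbb E\hat\eta_\varepsilon=\big(1-(1-p_\varepsilon)^n\big)\eta_\varepsilon,\qquad \operatorname{cov}(\hat\eta_\varepsilon)\preceq\frac{2\Sigma_\varepsilon}{np_\varepsilon}+(1-p_\varepsilon)^n\eta_\varepsilon\eta_\varepsilon^\top .$$
The difference $\eta_\varepsilon-\nabla\tau$ is left unquantified. Two obstacles, both familiar from nonparametric regression, restrict how this can be repaired.

**Proposition 3.1.** *Let $d\ge3$, $\alpha<1/2$ and $E_\theta=A+\langle\theta,X\rangle$, with a single label and input $(A,X)\in\mathbb R\times\mathbb R^d$.*

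*(i) If $(A,X)$ has density $f_0(a,x)\propto(1-a^2-\|x\|^2)_+$, then for every $\theta\ne0$ there is $c_\theta>0$ such that*
$$\inf_{\varepsilon>0}\mathbb E\|\hat\eta_\varepsilon-\nabla\tau(\theta)\|^2\ge c_\theta n^{-4/5}\qquad\text{for all }n.$$

*(ii) For every prescribed $\theta_0$, there is a family of laws over which the minimax MSE for $\nabla\tau(\theta_0)$ is bounded away from zero, uniformly in $n$. These laws satisfy Assumptions 1–3 with $k=d$ and common constants, and $\theta_0$ is $c$-regular for a common $c$.*

Part (i) shows that a rate near $1/n$ requires a different estimator. Part (ii) shows that a uniform guarantee must allow exceptional parameters.

## 4 Nearly Parametric Conformal Training

### 4.1 Quantile Gradient Estimation

Split the calibration batch into $B_1$ and $B_2$, each of size $n\ge2$. Let $\hat\tau$ be the $\lceil\alpha n\rceil$-th smallest score in $B_1$. We replace the window by the de la Vallée Poussin kernel
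$$V(t)=\frac{\cos t-\cos2t}{\pi t^2},\qquad V_\lambda(t)=\lambda V(\lambda t).$$
Its Fourier transform is $\mathcal FV(\xi)=\min\{1,(2-|\xi|)_+\}$, and $\int V^2\le1/2$. For an inverse bandwidth $\lambda$, which may depend on $B_1$, define
$$(\hat\rho,\hat J)=\frac1n\sum_{z\in B_2}V_\lambda\big(\hat\tau-E_\theta(z)\big)\,\big(1,G_\theta(z)\big),\qquad \hat\eta=\Pi\big(\hat J/\hat\rho\big).\tag{3}$$
Here $\Pi$ is the projection onto the ball of radius $M_\theta$, and $\hat\eta=0$ if $\hat\rho\le0$.

**Choosing $\lambda$ from the features.** Under Assumption 2, estimate $\Gamma$ on $B_1$ by
$$\hat\Gamma(\mu)=\binom n2^{-1}\sum_{i<j}1\{Y_i=Y_j\}\,e^{-\sigma^2\mu^2\|\phi_v(X_i)-\phi_v(X_j)\|^2/4}.$$
Let $\mathcal G=\{1,2,4,\dots\}\cap[1,\sqrt n]$, and call $\mu\in\mathcal G$ *crowded* if $\hat\Gamma(\mu)>1/(n\mu)$. Set
$$\hat\lambda=2\max\{\mu\in\mathcal G:\mu\text{ is crowded}\},\tag{4}$$
with $\hat\lambda=1$ if no scale is crowded. This rule uses neither $k$ nor $\Lambda$, and it does not depend on $W$.

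### 4.2 Proposed Algorithm

Up to a known regularizer, the conformal risk is $L(\theta)=h(\mathbb E\,\ell(\theta,\tau(\theta),Z))$ for a loss $\ell(\theta,t,z)$ and a transform $h$. We keep the plug-in step of [1].

**Algorithm 1.** The input is three independent batches $B_1,B_2,B_3$ of size $n$.

1. Compute $\hat\tau$ and $\lambda$ from $B_1$.
2. Compute $\hat\eta$ from $B_2$ by (3).
3. Compute the averages $\overline\ell$, $\overline{\nabla_\theta\ell}$ and $\overline{\partial_t\ell}$ over $B_3$ at $t=\hat\tau$.
4. Return $\widehat{\nabla L}=h'(\overline\ell)\big(\overline{\nabla_\theta\ell}+\overline{\partial_t\ell}\,\hat\eta\big)$.

Step 2 takes one backward pass, since $\hat J$ is the gradient of a sum of scores with frozen weights.

### 4.3 Sample-Efficiency

We first bound the error at a fixed parameter. Define
$$\chi_\theta(\xi)=\mathbb E\big[(M_\theta,G_\theta(Z))\,e^{i\xi E_\theta(Z)}\big],$$
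$$T_\theta(\lambda)=\int_\lambda^\infty\|\chi_\theta(\xi)\|\,d\xi,\qquad Q_\theta=\int_0^\infty\min\{1,\xi/\sqrt n\}\,\|\chi_\theta(\xi)\|\,d\xi .$$

**Proposition 4.1.** *If $\theta$ is $c$-regular and $T_\theta(0)<\infty$, then, for an absolute constant $C$,*
$$\mathbb E\|\hat\eta-\eta(\theta)\|^2\le\frac C{c^4}\Big(M_\theta T_\theta(0)\frac{\mathbb E\lambda}n+\mathbb E\,T_\theta(\lambda)^2+Q_\theta^2+\frac{M_\theta^2}n\Big).$$

The first term is the variance and the second is the smoothing bias. The last two come from estimating the quantile. Our main result follows by showing that $\chi_\theta$ decays quickly for most $W$.

For an arbitrary $W_0$, let $\nu=\mathcal N(W_0,\sigma^2I)$ and $M=\|M_\theta\|_{L^4(\nu)}$. Let $\mathcal R_c$ be the set of $W$ for which $\theta=(v,W)$ is $c$-regular.

**Theorem 4.2 (upper bound).** *Under Assumption 2, the estimator (3) with bandwidth rule (4) satisfies, for all $n\ge2$ and $0<c\le1$,*
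$$\int_{\mathcal R_c}\mathbb E\|\hat\eta-\nabla\tau(\theta)\|^2\,d\nu(W)\le\frac{CK\Lambda^4M^2}{c^4}\;n^{-1+\frac1{k-1}},$$
*where $C$ is an absolute constant.*

The target is the exact gradient at each $W$; only the squared error is averaged. The theorem thus applies to any training iterate after Gaussian noise is added to its last layer, provided the batch is fresh. The bound has no explicit dependence on the number of parameters. Its exponent cannot be improved.

**Theorem 4.3 (lower bound).** *Fix an integer $k\ge3$, and fix $\alpha$, $\sigma$ and $W_0$. Consider the three-class logit score $E_\theta(x,y)=\langle w_y,x\rangle+v_y$ on $\{x\in\mathbb R^k:\|x\|\le2\}$, at $v=(-9,0,9)$. There are $\Lambda\ge1$ and $c,c'>0$ such that, for all large $n$,*
$$\inf_{\tilde\eta}\ \sup_P\int_{\mathcal R_c}\mathbb E_P\|\tilde\eta-\nabla\tau(\theta)\|^2\,d\nu(W)\ge c'\,n^{-1+\frac1{k-1}} .$$
*The supremum is over laws satisfying (2). The infimum is over all measurable functions of $W$ and $2n$ samples.*

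We also obtain rates at individual parameters, including for models without the structure (1).

**Theorem 4.4 (almost every parameter).**

*(i) Under Assumption 3 with $d\ge4$, take $\lambda=n^{2/d}$. For every $v$ and Lebesgue-almost every $w$ such that $\theta=(v,w)$ is regular,*
$$\mathbb E\|\hat\eta-\nabla\tau(\theta)\|^2\le n^{-1+2/d+o(1)}.$$

*(ii) Under Assumption 2, take $\lambda=n^{1/(k-1)}$. For Lebesgue-almost every $W$ such that $\theta=(v,W)$ is regular, the MSE is at most $n^{-1+1/(k-1)+o(1)}$.*

Both parts apply to the example of Proposition 3.1(i). When its dimension is large, (3) improves on the best window by a power of $n$, even though the window is given the true quantile.

**Corollary 4.5.** *Suppose $\ell$ is continuously differentiable in $(\theta,t)$, and that $\ell$, $\partial_t\ell$ and $\nabla_\theta\ell/M_\theta$ are bounded and Lipschitz in $t$, uniformly in $(\theta,z)$. Suppose $h'$ is bounded and Lipschitz on an interval containing the range of $\ell$. Then the bounds of Theorems 4.2 and 4.4 hold for $\mathbb E\|\widehat{\nabla L}-\nabla L(\theta)\|^2$, up to a factor depending only on these bounds and Lipschitz constants.*

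## 5 Concluding Remarks and Future Directions

At typical parameters, the dimension of the features supplies the smoothness that earlier rates had to assume. For a linear last layer, this determines the minimax rate and gives a bandwidth rule that attains it.

We do not know whether the exponent $2/d$ for general smooth models is optimal. We have not shown that unperturbed training trajectories avoid the exceptional parameters. Our results are theoretical, and the gain at small batch sizes remains to be measured.

## Appendix A. Proofs for Sections 3 and 4

We omit $\theta$ when it is fixed. Positive constants $C$ and $c_1$ may change from line to line.

### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $\theta$ be regular. Suppose that, for every polynomial $q$, the measure $\mathbb E[q(G)1\{E\in\cdot\}]$ has a continuous density $\rho_q$. Then $\tau$ is differentiable at $\theta$ and $\nabla\tau(\theta)=\eta(\theta)$.*

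*Proof.* The linear functional $q\mapsto\rho_q(\tau)$ is nonnegative on polynomials that are nonnegative on the ball $\|g\|\le M_\theta$. By the Stone–Weierstrass and Riesz theorems, it is integration against a measure $\kappa$ on this ball. This measure has mass $\rho(\tau)>0$ and first moment $J(\tau)$.

Let $m_s$ be $s^{-1}$ times the law of $((E-\tau)/s,G)$. For continuous compactly supported $\psi$, as $s\downarrow0$,
$$\int\psi(u)q(g)\,dm_s=\int\psi(u)\rho_q(\tau+su)\,du\to\rho_q(\tau)\int\psi .$$
Hence $m_s\to du\otimes\kappa$ vaguely. Fix a vector $e$ and a real $x$. The function $1\{u\le x-\langle g,e\rangle\}-1\{u\le0\}$ is bounded, compactly supported, and continuous almost everywhere for the limit measure. Therefore
$$s^{-1}\big[\mathbb P(E+s\langle G,e\rangle\le\tau+sx)-\alpha\big]\to\rho(\tau)\big(x-\langle\eta,e\rangle\big).$$
Taking $x$ on either side of $\langle\eta,e\rangle$ shows that the $\alpha$-quantile of $E+s\langle G,e\rangle$ is $\tau+s\langle\eta,e\rangle+o(s)$.

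By Assumption 1, $E_{\theta+se}=E+s\langle G,e\rangle+o(s)$ uniformly in $z$, so $\tau(\theta+se)$ has the same expansion. Since $\tau$ is locally Lipschitz and its directional derivatives are linear in $e$, it is differentiable. ∎

**Lemma A.2.** *Under Assumption 2, let $U(W,z)$ be a real vector which, for $z=(x,y)$, is a polynomial of degree at most $m$ in $w_y$. If $\|U(W,z)\|\le\bar U(W)$, then*
$$\int\big\|\mathbb E[U(W,Z)e^{i\xi E_\theta(Z)}]\big\|^2d\nu\le2^mK\,\|\bar U\|_{L^4(\nu)}^2\,\Gamma(\xi).$$

*Proof.* Let $g$ be a standard Gaussian vector. By the Hermite expansion, the projection of $e^{i\langle g,u\rangle}$ onto polynomials of degree at most $2m$ has squared $L^2$ norm
$$e^{-\|u\|^2}\sum_{j\le2m}\frac{\|u\|^{2j}}{j!}\le4^me^{-\|u\|^2/2}.$$
Thus every polynomial $q$ of degree at most $2m$ satisfies
$$\big|\mathbb E\,q(g)e^{i\langle g,u\rangle}\big|\le2^m\|q(g)\|_{L^2}\,e^{-\|u\|^2/4}.\tag{5}$$

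Splitting over the labels and applying Cauchy–Schwarz gives
$$\|\mathbb E[Ue^{i\xi E}]\|^2\le K\sum_y\mathbb E\big[1\{Y=Y'=y\}\langle U,U'\rangle e^{i\xi(E-E')}\big],$$
where primes denote evaluation at $Z'$. In the term indexed by $y$, integrate first over $w_y=w_{0,y}+\sigma g$. By (1), the phase is a constant plus $\langle g,u\rangle$, with $u=\sigma\xi(\phi_v(X)-\phi_v(X'))$. The factor $\langle U,U'\rangle$ is a polynomial of degree at most $2m$ in $g$, bounded by $\bar U^2$. Apply (5), use Jensen's inequality for the other rows of $W$, and sum over $y$. ∎

**Lemma A.3.** *Suppose Assumption 2 holds, or suppose Assumption 3 holds with $d\ge4$ and put $k=1+d/2$. Fix $v$. For almost every $W$, respectively $w$,*
$$\int_0^\infty(1+\xi)^\beta\big|\mathbb E[q(G_\theta)e^{i\xi E_\theta}]\big|\,d\xi<\infty\tag{6}$$
*for all polynomials $q$ and all $0\le\beta<k/2-1$. In particular, $\nabla\tau=\eta$ at almost every regular parameter.*

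*Proof.* The last statement follows from Fourier inversion and Lemma A.1. By countability, it suffices to prove (6) for one monomial $q$ and one $\beta$.

*Under Assumption 2.* Differentiating (1) shows that $G_\theta(x,y)$ is affine in $w_y$. Lemma A.2 with $U=q(G_\theta)$, together with (2) and $\Gamma\le1$, shows that the integral in (6) has finite $\nu$-expectation. The measure $\nu$ has the same null sets as Lebesgue measure.

*Under Assumption 3.* We use nonstationary phase [15, Theorem 7.7.1]. Let a smooth amplitude $a$ be supported in a fixed ball, on which a smooth real phase $\Psi$ satisfies $\|\nabla\Psi\|\ge1/2$. Then $|\int ae^{i\Omega\Psi}|\le C_N\Omega^{-N}$ for all $N$ and $\Omega\ge1$. The constant depends only on the ball and on bounds for finitely many derivatives of $a$ and $\nabla\Psi$.

Let $S$ be the set of $w$ with $\|w\|\le R$ at which the density in Assumption 3 is at most $R$. The law is weakly continuous in $w$, so $S$ is closed. These sets exhaust $\mathbb R^d$ as $R\to\infty$. Write $U=q(G_\theta)$ and $\varphi_w(\xi)=\mathbb E[Ue^{i\xi E_\theta}]$.

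Fix $0<\epsilon<1/2$. For $\lambda\ge1$ put $\delta=\lambda^{-1/2+\epsilon}$. Cover $S$ by $O(\delta^{-d})$ balls of radius $\delta$ with centers $w_j\in S$. Choose nonnegative smooth cutoffs $\psi$ and $\psi_1$, equal to one on $\{\|u\|\le1\}$ and $[1,2]$, and supported in $\{\|u\|\le2\}$ and $[1/2,3]$, respectively. The contribution of the $j$-th ball to $\int_S\int_\lambda^{2\lambda}|\varphi_w(\xi)|^2\,d\xi\,dw$ is at most
$$\lambda\delta^d\;\mathbb E\iint\psi(u)\psi_1(s)\,(UU')(w_j+\delta u)\,e^{i\lambda s\Phi(w_j+\delta u)}\,du\,ds,\tag{7}$$
where $\Phi(w)=E_{(v,w)}(Z)-E_{(v,w)}(Z')$. Let $H\ge1$ be a deterministic bound on the Hessian of $\Phi$ over $\|w\|\le R+2$, and put $g=\|\nabla\Phi(w_j)\|$. There are three cases.

1. *$g>4H\delta$.* The phase $\Psi(u)=(\Phi(w_j+\delta u)-\Phi(w_j))/(\delta g)$ satisfies $1/2\le\|\nabla\Psi\|\le3/2$ for $\|u\|\le2$. Its higher derivatives are bounded uniformly. Since $\lambda s\delta g\ge\lambda\delta^2=\lambda^{2\epsilon}$, the $u$-integral is $O(\lambda^{-2\epsilon N})$.

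2. *$g\le4H\delta$ and $|\Phi(w_j)|>11H\delta^2$.* Taylor's formula gives $|\Phi(w_j+\delta u)|\ge H\delta^2$ for $\|u\|\le2$. The $s$-integral is therefore $O(\lambda^{-2\epsilon N})$.

3. *$g\le4H\delta$ and $|\Phi(w_j)|\le11H\delta^2$.* Given $Z'$, this confines $(E,\nabla_wE)$ at $w_j$ to a set of volume $O(\delta^{d+2})$. As $w_j\in S$, this case has probability $O(\delta^{d+2})$. The double integral is bounded.

Take $N$ large and sum (7) over $j$:
$$\int_S\int_\lambda^{2\lambda}|\varphi_w(\xi)|^2\,d\xi\,dw\le C\lambda\delta^{d+2}=C\lambda^{1-k+(d+2)\epsilon}.$$
By Cauchy–Schwarz,
$$\int_S\int_\lambda^{2\lambda}(1+\xi)^\beta|\varphi_w(\xi)|\,d\xi\,dw\le C\lambda^{\beta+1-k/2+(d+2)\epsilon/2}.$$
For small $\epsilon$ the exponent is negative. Summing over $\lambda=1,2,4,\dots$ proves (6) almost everywhere on $S$. ∎

### A.2 Proof of Proposition 3.1

All densities used here are continuous with compact support, so Lemma A.1 applies.

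(i) Rotational symmetry gives $\mathbb E[X\mid E]=\theta E/(1+\|\theta\|^2)$ and
$$\rho(t)\propto\big(1-t^2/(1+\|\theta\|^2)\big)_+^{1+d/2}.$$
Thus $\tau<0$, $\rho'(\tau)>0$ and $\eta\ne0$. Put $\bar\varepsilon=\min\{\varepsilon,1\}$, so that $p_\varepsilon\le C\bar\varepsilon$. We have
$$\mathbb E\big[E-\tau\,\big|\,|E-\tau|\le\varepsilon\big]=\frac1{p_\varepsilon}\int_0^\varepsilon t\,[\rho(\tau+t)-\rho(\tau-t)]\,dt .$$
The integrand is nonnegative, and is at least $c_1t^2$ for small $t$. Hence $\|\eta_\varepsilon-\eta\|\ge c_1\bar\varepsilon^2$.

A component of $X$ orthogonal to $\theta$ has conditional mean zero given $E$, and conditional variance bounded below for $E$ near $\tau$. Hence $\operatorname{tr}\Sigma_\varepsilon\ge c_1\bar\varepsilon/p_\varepsilon$, which is bounded below uniformly in $\varepsilon$.

Given that the window contains $N$ samples, the MSE is $\|\eta_\varepsilon-\eta\|^2+\operatorname{tr}\Sigma_\varepsilon/N$ if $N\ge1$, and $\|\eta\|^2$ if $N=0$. Both are at least $c_1(\bar\varepsilon^4+1/(1+N))$. By Jensen's inequality, the MSE is at least $c_1(\bar\varepsilon^4+1/(1+Cn\bar\varepsilon))$. Considering $\bar\varepsilon\ge n^{-1/5}$ and $\bar\varepsilon<n^{-1/5}$ separately proves the claim.

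(ii) Let $t_0$ be the $\alpha$-quantile of the first marginal of $f_0$. For $0<\delta<1$, give $(E_{\theta_0},X)$ the density
$$f_0(t,x)\Big(1\pm\tfrac12x_1\,(1-|t-t_0|/\delta)_+\Big).$$
The perturbation is odd in $x_1$, so the law of the score is unchanged. The densities are at most $\frac32f_0$, so the assumptions hold with common constants.

The first coordinate of $\nabla\tau(\theta_0)$ equals $\pm\frac12\mathbb E_{f_0}[X_1^2\mid A=t_0]$, which is nonzero and independent of $\delta$. The two laws of an $n$-sample are at total variation distance $O(n\delta)$. Le Cam's two-point bound, with $\delta\to0$, completes the proof. ∎

### A.3 Proof of Proposition 4.1

By Fourier inversion,
$$u(t):=(M_\theta\rho(t),J(t))=\frac1{2\pi}\int\chi(\xi)e^{-i\xi t}\,d\xi$$
is continuous, and $M_\theta\sup\rho\le T(0)$. Also $\rho(\tau)\ge c$ and $\|\eta\|\le M_\theta$. Put $\hat u=(M_\theta\hat\rho,\hat J)$.

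**The ratio.** We claim that
$$\|\hat\eta-\eta\|\le\min\Big\{2M_\theta,\ \frac4c\|\hat u-u(\tau)\|\Big\}.\tag{8}$$
The first bound is clear. If $\hat\rho\ge\rho(\tau)/2$, the second follows because $\Pi$ is a contraction fixing $\eta$ and
$$\hat J/\hat\rho-\eta=\big[\hat J-J(\tau)-\eta\,(\hat\rho-\rho(\tau))\big]/\hat\rho.$$
Otherwise $\|\hat u-u(\tau)\|\ge M_\theta c/2$, and the first bound implies the second.

**Variance and bias.** Condition on $B_1$ and write $\Delta=\hat\tau-\tau$. The trace of the conditional covariance of $\hat u$ is at most
$$\frac{2M_\theta^2}n\,\sup\rho\int V_\lambda^2\le M_\theta T(0)\frac\lambda n .$$
The conditional mean is $\frac1{2\pi}\int\mathcal FV(\xi/\lambda)\chi(\xi)e^{-i\xi\hat\tau}d\xi$. Its distance from $u(\tau)$ is at most
$$T(\lambda)+\int_0^\infty\min\{2,\xi|\Delta|\}\|\chi(\xi)\|\,d\xi\le T(\lambda)+(2+\sqrt n|\Delta|)\,Q .$$

**The quantile.** Regularity and Hoeffding's inequality give $\mathbb P(|\Delta|>t)\le2e^{-2nc^2t^2}$ for $0<t\le c$. Consequently
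$$\mathbb E\big[\Delta^21\{|\Delta|\le c\}\big]\le\frac1{nc^2},\qquad\mathbb P(|\Delta|>c)\le\frac1{nc^4}.\tag{9}$$
Use the second bound in (8) on $\{|\Delta|\le c\}$ and the first on its complement. Taking expectations proves the proposition. ∎

### A.4 Proof of Theorem 4.2

Put $\gamma=1/(k-1)$, $r_n=n^{\gamma-1}$ and $\lambda_*=\Lambda n^\gamma$. By Lemma A.3, for almost every $W\in\mathcal R_c$, Proposition 4.1 applies and $\eta=\nabla\tau$.

Apply Lemma A.2 to $U=(M_0,M_1W,G_\theta)$, with $m=1$ and $\bar U=\sqrt2M_\theta$. Since $\|\mathbb E[Ue^{i\xi E}]\|=\|\chi_\theta(\xi)\|$, we obtain
$$\|\chi_\theta(\xi)\|_{L^2(\nu)}\le2M\sqrt{K\Gamma(\xi)}.\tag{10}$$
We use this with Minkowski's integral inequality to integrate each term of Proposition 4.1. All constants in this proof are absolute.

**The quantile term.** Substituting $\xi=\Lambda s$,
$$I:=\int_0^\infty\min\{1,\xi/\sqrt n\}\sqrt{\Gamma(\xi)}\,d\xi\le\frac{\Lambda^2}{\sqrt n}\int_0^\infty\min\{\sqrt n,s\}\min\{1,s^{-k/2}\}\,ds.$$
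For $k\ge3$ we have $2-k/2\le\gamma$. The last integral splits into three parts:

- The range $[0,1]$ contributes $1/2$.
- The range $[1,\sqrt n]$ contributes at most $2$ if $k\ge5$, and at most $n^{\gamma/2}/\gamma\le4n^{\gamma/2}$ if $k\le5$.
- The range $[\sqrt n,\infty)$ contributes at most $2n^{\gamma/2}$.

Thus $I\le7\Lambda^2\sqrt{r_n}$, and
$$\int Q_\theta^2\,d\nu\le CKM^2\Lambda^4r_n.\tag{11}$$

**The variance term.** For $\mu\ge\lambda_*$, condition (2) and the identity $\gamma(k-2)=1-\gamma$ give
$$\mu^2\Gamma(\mu)\le\Lambda^2(\Lambda/\mu)^{k-2}\le\Lambda^2r_n\,\lambda_*/\mu.\tag{12}$$
By Markov's inequality, $\mu$ is crowded with probability at most $n\mu\Gamma(\mu)$. Therefore
$$\frac{\mathbb E\hat\lambda}n\le\frac{2\lambda_*}n+2\sum_{\mu\in\mathcal G,\ \mu\ge\lambda_*}\mu^2\Gamma(\mu)\le6\Lambda^2r_n .$$
Since $\int_0^\infty\sqrt\Gamma\le3\Lambda$ and $\hat\lambda$ does not depend on $W$, (10) and Cauchy–Schwarz yield
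$$\int M_\theta T_\theta(0)\frac{\mathbb E\hat\lambda}n\,d\nu\le C\sqrt KM^2\Lambda^3r_n.\tag{13}$$

**The bias term.** Let $D_\mu=\mu\sqrt{\Gamma(\mu)}\,1\{\mu\text{ is not crowded}\}$. The function $\Gamma$ is nonincreasing, and no grid point $\mu\ge\hat\lambda$ is crowded. Hence
$$\int_{\hat\lambda}^\infty\sqrt\Gamma\le I+\sum_{\mu\in\mathcal G}D_\mu.\tag{14}$$
We claim that
$$\mathbb ED_\mu^2\le32\Lambda\mu/n\qquad(\mu\in\mathcal G).\tag{15}$$
Write $\Gamma=\Gamma(\mu)$. The claim is immediate if $\Gamma\le2/(n\mu)$. Otherwise, if $\mu$ is not crowded, then $\hat\Gamma(\mu)\le\Gamma/2$.

The kernel $\kappa(z,z')$ of the U-statistic $\hat\Gamma(\mu)$ is positive semidefinite, with values in $[0,1]$. Cauchy–Schwarz in its reproducing kernel Hilbert space gives $\kappa_1(z):=\mathbb E\kappa(z,Z')\le\sqrt\Gamma$. So $\mathbb E\kappa_1^2\le\Gamma^{3/2}$ and $\mathbb E\kappa^2\le\Gamma$. The variance formula for U-statistics then gives
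$$\operatorname{Var}\hat\Gamma(\mu)\le\frac{4\Gamma^{3/2}}n+\frac{4\Gamma}{n^2}.$$
By Chebyshev's inequality,
$$\mathbb ED_\mu^2\le16\mu^2\sqrt\Gamma/n+16\mu^2/n^2.$$
Since $\sqrt\Gamma\le\min\{1,(\Lambda/\mu)^{k/2}\}\le\Lambda/\mu$ and $\mu\le n$, this proves (15).

Now take the $L^2(\mathbb P)$ norm in (14). Use (15) for $\mu<\lambda_*$ and (12) for $\mu\ge\lambda_*$. Both sums are geometric and at most $C\Lambda\sqrt{r_n}$. Since $\hat\lambda$ does not depend on $W$, we can apply (10) conditionally on $B_1$:
$$\int\mathbb E\,T_\theta(\hat\lambda)^2\,d\nu\le4KM^2\,\mathbb E\Big(\int_{\hat\lambda}^\infty\sqrt\Gamma\Big)^2\le CKM^2\Lambda^4r_n.\tag{16}$$

Finally, $\int M_\theta^2\,d\nu/n\le M^2r_n$. Together with (11), (13) and (16), this proves the theorem. ∎

### A.5 Proof of Theorem 4.3

Constants here may depend on $k,\alpha,\sigma,W_0$, but not on $n$ or on the amplitude $\epsilon\in(0,1/2]$, which is fixed at the end.

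**Construction.** Let $f_0$ be a radial Lipschitz density on $\mathbb R^k$, positive exactly on $1<\|x\|<2$. Put $N=4n$, and let $\delta$ be a small constant multiple of $n^{-1/(k-1)}$. The unit sphere then contains $N$ disjoint caps of Euclidean radius $5\delta$, with centers $x_i^+$. Choose unit vectors $x_i^-$ with $\|x_i^+-x_i^-\|=4\delta$, and define on the sphere
$$b_i(s)=\big(1-\|s-x_i^+\|/\delta\big)_+-\big(1-\|s-x_i^-\|/\delta\big)_+ .$$
Each $b_i$ has mean zero and is supported in the $i$-th cap. Extend it by $b_i(x)=b_i(x/\|x\|)$. For $\omega\in\{\pm1\}^N$, let
$$f_\omega=f_0\Big(1+\epsilon\sum_i\omega_ib_i\Big).$$

Under $P_\omega$, the labels have probabilities
$$p_2=\min\{\alpha,1-\alpha\},\qquad p_1=\alpha-p_2/2,\qquad p_3=1-\alpha-p_2/2.$$
The input has density $f_\omega$ in class 2 and $f_0$ in the other classes. Its density is at most $2\sup f_0$, so (2) holds with a common $\Lambda$.

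Let $\mathcal W=\{W:1\le\|w_y\|\le2\text{ for all }y\}$. For $W\in\mathcal W$, the scores of the three classes lie in $[-13,-5]$, $[-4,4]$ and $[5,13]$. Put $e=w_2/\|w_2\|$ and
$$\rho_\omega(t)=\int_{e^\perp}f_\omega(z+te)\,dz,\qquad J_\omega(t)=\int_{e^\perp}z\,f_\omega(z+te)\,dz .$$
Define $\rho_0$ from $f_0$ in the same way. It is even, Lipschitz, independent of $e$, and positive on $(-2,2)$. Moreover $|\rho_\omega-\rho_0|\le\epsilon\rho_0$.

Let $t_\omega$ be the median of $\rho_\omega$, and put $m_\omega=\int_{-\infty}^0\rho_\omega-\frac12$. For small $\epsilon$,
$$|t_\omega|\le C|m_\omega|\le C\epsilon\le\tfrac12,\qquad|\rho_\omega(t_\omega)-\rho_0(0)|\le C\epsilon.\tag{17}$$
The quantile is $\tau=\|w_2\|t_\omega$. It follows that $\mathcal W\subset\mathcal R_c$ for a common $c>0$. By Lemma A.1, the $w_2$-block of $\nabla\tau$, projected onto $e^\perp$, equals
$$\zeta_\omega=J_\omega(t_\omega)/\rho_\omega(t_\omega).$$

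Draw $\omega$ uniformly and, independently, draw $W$ uniformly from $\mathcal W$. Then $e$ is uniform on the sphere. Write $\mathbf E$ for expectation over $\omega$, $W$ and the sample. The density of $\nu$ is bounded below on $\mathcal W$, so it suffices to bound from below the Bayes risk for $\zeta_\omega$.

**The size of the signal.** By symmetry, $f_0$ contributes nothing to $J_\omega$ or $m_\omega$. Hence
$$J_\omega(0)=\epsilon\sum_i\omega_iJ_i,\qquad m_\omega=\epsilon\sum_i\omega_im_i,$$
where
$$J_i=\int_{e^\perp}z\,f_0(z)b_i(z)\,dz,\qquad m_i=\int_{\langle e,x\rangle\le0}f_0(x)b_i(x)\,dx .$$
Both vanish unless $|\langle e,x_i^+\rangle|\le5\delta$, an event of probability $O(\delta)$. Also $\|J_i\|\le C\delta^{k-2}$ and $|m_i|\le C\delta^{k-1}$. As $N\asymp\delta^{1-k}$,
$$\mathbf E\|J_\omega(0)\|^2\le C\epsilon^2\delta^{k-2},\qquad\mathbf Em_\omega^2\le C\epsilon^2\delta^k.\tag{18}$$

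For a lower bound, write $x_i^-=\cos\vartheta\,x_i^++\sin\vartheta\,x_i^\perp$, where $x_i^\perp$ is a unit vector orthogonal to $x_i^+$. For large $n$ we have $\sin\vartheta\ge3\delta$. The event
$$|\langle e,x_i^+\rangle|\le\delta/4,\qquad\langle e,x_i^\perp\rangle\ge1/2$$
has probability at least $c_1\delta$. On this event $\langle e,x_i^-\rangle>\delta$, so $e^\perp$ misses the negative part of $b_i$. Moreover, $e^\perp$ contains a unit vector within $\delta/2$ of $x_i^+$, and $b_i\ge1/4$ at unit vectors within $\delta/4$ of that one. Thus $\langle J_i,x_i^+\rangle\ge c_1\delta^{k-2}$ on the event, and
$$\sum_i\mathbf E\|J_i\|^2\ge c_1\delta^{k-2}.\tag{19}$$

**Linearization.** The function $f_\omega-f_0$ is $(C\epsilon/\delta)$-Lipschitz with bounded support. So $\|J_\omega(t)-J_\omega(0)\|\le C\epsilon|t|/\delta$. Put $\zeta_\omega^0=J_\omega(0)/\rho_0(0)$. By (17),
$$\|\zeta_\omega-\zeta_\omega^0\|\le C\epsilon\big(\|J_\omega(0)\|+|m_\omega|/\delta\big).$$
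By (18),
$$\mathbf E\|\zeta_\omega-\zeta_\omega^0\|^2\le C\epsilon^4\delta^{k-2}.\tag{20}$$

**Unobserved cones.** The cone over each cap has probability at most $1/N$ under every $P_\omega$. It therefore contains none of the $2n$ inputs with probability at least $1/2$.

The likelihood factorizes over the signs. Under the posterior they are independent, and the signs of empty cones are uniform. The sample is independent of $W$. Bounding the Bayes risk by the posterior variance and using (19), every estimator $\tilde\zeta$ satisfies
$$\mathbf E\|\tilde\zeta-\zeta_\omega^0\|^2\ge\frac{\epsilon^2}{2\rho_0(0)^2}\sum_i\mathbf E\|J_i\|^2\ge c_1\epsilon^2\delta^{k-2}.$$
With (20), the triangle inequality gives
$$\big(\mathbf E\|\tilde\zeta-\zeta_\omega\|^2\big)^{1/2}\ge(c_1\epsilon-C\epsilon^2)\,\delta^{(k-2)/2}.$$
Fix $\epsilon$ small enough that the first factor is positive. Since $\delta^{k-2}\asymp n^{-1+1/(k-1)}$, the theorem follows. ∎

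### A.6 Proof of Theorem 4.4

In part (i), put $k=1+d/2$. In both parts we then have $k\ge3$ and $\lambda=n^\gamma$, with $\gamma=1/(k-1)$.

Fix a regular parameter at which (6) holds. For $0<\beta<k/2-1$, the number $B=\int_0^\infty(1+\xi)^\beta\|\chi_\theta(\xi)\|\,d\xi$ is finite, and
$$T_\theta(\lambda)\le B\lambda^{-\beta},\qquad Q_\theta\le Bn^{-\min\{\beta,1\}/2}.$$
Proposition 4.1 bounds the MSE by
$$O\big(n^{\gamma-1}+n^{-2\beta\gamma}+n^{-\min\{\beta,1\}}\big).$$
As $\beta\uparrow k/2-1$, we have $2\beta\gamma\to1-\gamma$ and $\min\{\beta,1\}\to\min\{(k-2)/2,1\}\ge1-\gamma$. This proves both parts. ∎

### A.7 Proof of Corollary 4.5

Wherever $\tau$ is differentiable, the chain rule gives
$$\nabla L=h'(\mathbb E\ell)\big(\mathbb E\nabla_\theta\ell+\mathbb E\partial_t\ell\;\nabla\tau\big),$$
with all expectations evaluated at $t=\tau(\theta)$.

Let $\theta$ be $c$-regular. Condition on $B_1$, and use the Lipschitz bounds and (9). Each of $\overline\ell$, $\overline{\partial_t\ell}$ and $\overline{\nabla_\theta\ell}/M_\theta$ estimates its population counterpart with MSE at most
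$$C\big(n^{-1}+\mathbb E\min\{1,\Delta^2\}\big)\le\frac C{nc^4}.$$
These three quantities are bounded, as are $\hat\eta/M_\theta$ and $\nabla\tau/M_\theta$. The output of Algorithm 1, divided by $M_\theta$, is a Lipschitz function of its four normalized inputs on this bounded range. Therefore
$$\mathbb E\|\widehat{\nabla L}-\nabla L\|^2\le C\Big(\mathbb E\|\hat\eta-\nabla\tau\|^2+\frac{M_\theta^2}{nc^4}\Big).$$
The last term is absorbed by the bounds of Theorems 4.2 and 4.4. ∎
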